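\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{A Direct Solution of Partially Observable Minimax\\
Linear-Quadratic Control with a Gelbrich Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Hakobyan and Yang on partially observable Wasserstein
distributionally robust control solves a finite-horizon game with a Gelbrich
penalty by a Riccati equation. We derive its Riccati equation, control policy,
and worst-case mean from one quadratic identity and a change of variables,
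without differentiation or the dynamic programming principle. We keep the
original condition on the penalty parameter and allow arbitrary initial and
disturbance distributions with finite second moments. The measurement noise is
nondegenerate Gaussian, and the controller knows the past disturbance
distributions, as the original conditional expectations implicitly require.
The covariance part of the printed theorem is false in general, as a scalar
example shows: its sum of stagewise suprema must be replaced by the supremum of
the sum. We prove the theorem with this correction. We also recover the printed
formula under the attainment and decoupling properties used in its original
proof.
\end{abstract}

\section{Introduction}\label{sec:intro}

A stochastic controller is designed for a disturbance distribution that is
seldom known accurately. Distributionally robust control accounts for this by
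letting an adversary perturb a nominal distribution. For fully observable
linear-quadratic problems with a Wasserstein penalty on the perturbation, the
resulting game is solved by a Riccati equation~\cite{Yang,KimYang}.

Hakobyan and Yang~\cite{HYconf,HY} carried this approach to partial
observations by using the Gelbrich distance as the penalty. Their central
result is the finite-horizon solution~\cite[Theorem~1]{HY}, on which their
infinite-horizon analysis is built.\footnote{All references to~\cite{HY}, and
all corrections, concern the arXiv text of December 2022.} Its proof computes
the adversary's best response, differentiates through that response, checks a
Hessian, and solves the coupled optimality conditions. A backward induction and
the dynamic programming (DP) principle then complete the argument. The recent
fully observable treatment in~\cite{WuJi} also proceeds by a one-step minimax
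calculation and backward induction. Another line of work uses minimax duality
for ambiguity sets around Gaussian or elliptical
distributions~\cite{Taskesen,Nylof}. There the adversary does not react to the
measurements, so the game is a different one.

We give a shorter argument that evaluates the cost of every policy pair at once.
The cost is the sum of a Riccati term, a quadratic form in the players'
deviations from the proposed policies, and a term that involves only the
centered disturbances. Optimality and uniqueness are read off from the signs of
the quadratic form.

The tools are classical. Completion of squares is standard in stochastic control
and dynamic games~\cite{Astrom,BasarBernhard}, and the auxiliary vector $g$
in our calculation appears in~\cite{KimYang,HY}. Subtracting a noise-free copy
of the system is the usual proof that controls do not affect the estimation
error~\cite{Bertsekas}. It produces the purified outputs of~\cite{BenTal},
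which are also used in~\cite{Taskesen,Nylof}. Our contribution is to combine
these tools into an exact cost decomposition for an adaptive adversary.

The decomposition also shows that~\cite[Theorem~1]{HY} cannot be proved exactly
as printed. That theorem optimizes each disturbance covariance separately,
although a covariance chosen now affects later estimation errors. Our
Theorem~\ref{thm:main} keeps the Riccati equation, control policy, and
worst-case mean of~\cite{HY} and corrects the covariance term.
Corollary~\ref{cor:stage} gives the printed formula whenever the stagewise
maxima are attained and the decoupling asserted in the original proof holds.
We do not treat the infinite-horizon problem.

Section~\ref{sec:prelim} formulates the game, and Section~\ref{sec:sol} presents
its solution. Section~\ref{sec:case} shows by example why the statement has to
be changed. The whole proof of Theorem~\ref{thm:main} is in
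Appendices~\ref{app:alg}--\ref{app:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

For symmetric matrices, $\succeq$ and $\succ$ denote the semidefinite and
definite orders. The norm $\|\cdot\|$ is Euclidean. The initial distribution,
the nominal distributions, and each distribution selected by the adversary have
finite second moments. The \emph{centered law} of a random vector $w$ is the law
of $w-\E[w]$.

\subsection{Problem Setup}

The system is
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,
\]
where $x_0$ has a known law and $v_t\sim\mathcal N(0,M)$, $M\succ0$, is
independent of $x_t$ and all earlier variables. At stage $t$, the controller
selects $u_t$ and the adversary selects a distribution $\PP_t$. Conditionally on
everything up to that point, $w_t$ has law $\PP_t$. We write $\bar w_t$,
$\Sigma_t$, and $\nu_t$ for the mean, covariance, and centered law of $\PP_t$.
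The nominal distribution has mean $\hat w_t$ and covariance $\hat\Sigma_t$.
Given $Q,Q_f\succeq0$, $R\succ0$, and $\lambda>0$, the stage cost is
\[
c_t:=x_t^\top Qx_t+u_t^\top Ru_t-\lambda\Big(\|\bar w_t-\hat w_t\|^2
+\Tr\big[\Sigma_t+\hat\Sigma_t
-2(\hat\Sigma_t^{1/2}\Sigma_t\hat\Sigma_t^{1/2})^{1/2}\big]\Big).
\]
The expression in parentheses is the squared Gelbrich distance.

Policies are Borel maps $u_t=\pi_t(h_t)$ and $\PP_t=\gamma_t(h_t)$ of the history
\[
h_t:=(y_0,\dots,y_t,\;u_0,\dots,u_{t-1},\;\PP_0,\dots,\PP_{t-1}).
\]
In~\cite{HY}, the past distributions are not listed in the information vector.
They are nevertheless used, since the controller's state estimate is computed
under the adversary's distributions. Section~\ref{sec:other} shows that this
knowledge cannot be dropped.\footnote{On the sensitivity of certainty
equivalence in games to the information structure, see~\cite{Basar}.}

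By Bayes' rule, the law of $(x_0,w_0,\dots,w_{t-1})$ given $h_t$ is the product
of the initial law and $\PP_0,\dots,\PP_{t-1}$, reweighted by the bounded
positive Gaussian likelihood of $y_0,\dots,y_t$. It is thus defined for every
history, has finite second moments, and does not depend on the policies. Put
\[
\bar x_t:=\E[x_t\mid h_t],\qquad \xi_t:=x_t-\bar x_t .
\]
The cost-to-go and the value function are
\[
J_t(\pi,\gamma):=\E\Big[x_T^\top Q_fx_T+\sum_{s=t}^{T-1}c_s\;\Big|\;h_t\Big],
\qquad V_t(h_t):=\inf_\pi\sup_\gamma J_t(\pi,\gamma).
\]
If one of $u_t,w_t,u_{t+1},w_{t+1},\dots$ is not square integrable given $h_t$,
the player who makes the first such move loses. That is, $J_t:=+\infty$ if this
move is a control and $J_t:=-\infty$ if it is a disturbance. This convention
avoids $\infty-\infty$ without growth conditions on the policies.

\section{Cost Decomposition and Solution}\label{sec:sol}

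\subsection{Riccati Equation}

Let $\Phi:=BR^{-1}B^\top-\lambda^{-1}I$ and $W_t:=(I+P_{t+1}\Phi)^{-1}$.
Starting from $P_T=Q_f$, $S_T=0$, $r_T=0$, and $q_T=0$, the coefficients
of~\cite{HY} are
\begin{equation}\label{riccati}
\begin{aligned}
P_t&=Q+A^\top W_tP_{t+1}A,\\
S_t&=Q+A^\top P_{t+1}A-P_t,\\
r_t&=A^\top W_t(r_{t+1}+P_{t+1}\hat w_t),\\
q_t&=q_{t+1}+(2\hat w_t-\Phi r_{t+1})^\top W_tr_{t+1}
+\hat w_t^\top W_tP_{t+1}\hat w_t-\lambda\Tr[\hat\Sigma_t],
\end{aligned}
\end{equation}
and the gains are
\begin{align*}
K_t&=-R^{-1}B^\top W_tP_{t+1}A,&
H_t&=(\lambda I-P_{t+1})^{-1}P_{t+1}(A+BK_t),\\
L_t&=-R^{-1}B^\top W_t(P_{t+1}\hat w_t+r_{t+1}),&
G_t&=(\lambda I-P_{t+1})^{-1}(P_{t+1}BL_t+r_{t+1}+\lambda\hat w_t).
\end{align*}
We use the same condition on $\lambda$ as~\cite{HY}.

\begin{assumption}\label{ass:lambda}
$\lambda I\succ P_t$ for $t=1,\dots,T$.
\end{assumption}

All the algebra is contained in one deterministic identity. Define
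\begin{align*}
f_t(x)&:=x^\top P_tx+2r_t^\top x+q_t,\\
\Delta_t(\alpha,\beta)&:=\alpha^\top R\alpha-\lambda\|\beta\|^2
+(B\alpha+\beta)^\top P_{t+1}(B\alpha+\beta).
\end{align*}

\begin{lemma}\label{lem:alg}
Under Assumption~\ref{ass:lambda}, the recursion~\eqref{riccati} is well defined
and $P_t\succeq0$. If $\Phi\succeq0$, then also $S_t\succeq0$. For any $\Phi$
and all vectors $x,u,w$,
\begin{multline}\label{identity}
x^\top Qx+u^\top Ru-\lambda\|w-\hat w_t\|^2-\lambda\Tr[\hat\Sigma_t]
+f_{t+1}(Ax+Bu+w)\\
=f_t(x)+\Delta_t(u-K_tx-L_t,\;w-H_tx-G_t).
\end{multline}
\end{lemma}

Appendix~\ref{app:alg} gives the proof. The only properties of $\Delta_t$ that
we need follow at once from $0\preceq P_{t+1}\prec\lambda I$:
\begin{equation}\label{signs}
\Delta_t(0,\beta)\le0,\qquad \Delta_t(\alpha,0)\ge\alpha^\top R\alpha .
\end{equation}

\subsection{Finite-Horizon Problem}

We next take expectations in~\eqref{identity}. Let
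$\alpha_t:=u_t-K_t\bar x_t-L_t$ and $\beta_t:=\bar w_t-H_t\bar x_t-G_t$, and set
\begin{align*}
U_t(h_t)&:=\E[x_t^\top P_tx_t+\xi_t^\top S_t\xi_t+2r_t^\top x_t\mid h_t]+q_t,\\
\psi_t(\Sigma)&:=\Tr\big[(P_{t+1}-\lambda I)\Sigma
+2\lambda(\hat\Sigma_t^{1/2}\Sigma\hat\Sigma_t^{1/2})^{1/2}\big],\\
\ell_t&:=\E[\xi_{t+1}^\top S_{t+1}\xi_{t+1}\mid h_t]+\psi_t(\Sigma_t).
\end{align*}

\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass:lambda}, for every $h_t$ and every choice of
$(u_t,\PP_t)$,
\begin{equation}\label{step}
\E[c_t+U_{t+1}(h_{t+1})\mid h_t]=U_t(h_t)+\Delta_t(\alpha_t,\beta_t)+\ell_t .
\end{equation}
\end{lemma}

This is proved in Appendix~\ref{app:step}. The terms $\ell_s$ add up to a
problem in which the controller plays no part. To state it, fix $h_t$ and
consider the uncontrolled system
\begin{equation}\label{free}
e_t=\xi_t,\qquad e_{s+1}=Ae_s+d_s,\qquad \eta_{s+1}=Ce_{s+1}+v_{s+1},
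\qquad s=t,\dots,T-1.
\end{equation}
Write $\eta^s:=(\eta_{t+1},\dots,\eta_s)$, which is empty for $s=t$. A
\emph{noise policy} $\sigma$ draws $d_s$ from a zero-mean law
$\sigma_s(\eta^s)$, where $\sigma_s$ is Borel and $\E\|d_s\|^2<\infty$. Let
$\Sigma_s$ be the covariance of that law, and let
$\varepsilon_s:=e_s-\E[e_s\mid\eta^s]$. With all expectations conditional on
$h_t$, define
\begin{equation}\label{Z}
F(\sigma):=\sum_{s=t}^{T-1}
\E\big[\varepsilon_{s+1}^\top S_{s+1}\varepsilon_{s+1}+\psi_s(\Sigma_s)\big],
\qquad Z_t(h_t):=\sup_\sigma F(\sigma)\in(-\infty,+\infty].
\end{equation}
In the controlled system, the outputs $\eta_s$ are computed from the history by
\begin{equation}\label{purify}
p_t=\bar x_t,\qquad p_{s+1}=Ap_s+Bu_s+\bar w_s,\qquad \eta_s=y_s-Cp_s .
\end{equation}
Each noise policy therefore defines a distribution policy $\gamma^\sigma$, which
selects the mean $H_s\bar x_s+G_s$ and the centered law $\sigma_s(\eta^s)$.

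\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:lambda}, for all $t=0,\dots,T$ and all $h_t$,
\[
V_t(h_t)=\E[x_t^\top P_tx_t+\xi_t^\top S_t\xi_t+2r_t^\top x_t\mid h_t]
+q_t+Z_t(h_t).
\]
In addition, the following statements hold for $t<T$.
\begin{enumerate}[(i)]
\item The control policy $\pi_s^*(h_s):=K_s\bar x_s+L_s$ is optimal from every
history. It is unique wherever the value is finite: if $Z_t(h_t)<\infty$, then
every policy $\pi$ that is optimal from $h_t$ has $\pi_t(h_t)=\pi_t^*(h_t)$.
\item If $\sigma^*$ attains the supremum in~\eqref{Z}, then
$\gamma^*:=\gamma^{\sigma^*}$ is optimal for the adversary:
\[
J_t(\pi^*,\gamma)\le J_t(\pi^*,\gamma^*)=V_t(h_t)\le J_t(\pi,\gamma^*)
\qquad\text{for all }\pi,\gamma .
\]
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:main}, sums~\eqref{step} and
applies~\eqref{signs}.

\subsection{From Joint to Stagewise Maximization}

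The formula in~\cite[Theorem~1]{HY} has a sum $\sum_{s=t}^{T-1}z_t(h_t,s)$ of
stagewise optimal values in place of $Z_t(h_t)$. By the change of variables in
Appendix~\ref{app:main}, applied for a single stage, $\ell_s$ depends on
$(u_s,\PP_s)$ only through $\nu_s$. We write it as $\ell_s(h_s,\nu_s)$. It is
the objective of the stagewise problem~\cite[(23)]{HY}. The induction
in~\cite[Appendix~B.2]{HY} rests on the following property, which is attributed
there to the law of total expectation.

\begin{assumption}\label{ass:dec}
There are real-valued Borel functions $z_t(\cdot,s)$, $0\le t\le s<T$, such that
$z_s(h_s,s)=\sup_\nu\ell_s(h_s,\nu)$ and, for $t<s$,
\[
\E[z_{t+1}(h_{t+1},s)\mid h_t]=z_t(h_t,s)
\qquad\text{for every choice of }(u_t,\PP_t).
\]
\end{assumption}

This is a real restriction, since the left-hand side can depend on $\PP_t$. When
it holds, the printed formula follows.

\begin{cor}\label{cor:stage}
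Under Assumptions~\ref{ass:lambda} and~\ref{ass:dec}, the functions
$\tilde V_t:=U_t+\sum_{s=t}^{T-1}z_t(\cdot,s)$ solve the Bellman equation
\begin{equation}\label{bellman}
\tilde V_t(h_t)=\inf_{u_t}\sup_{\PP_t}\E[c_t+\tilde V_{t+1}(h_{t+1})\mid h_t],
\qquad \tilde V_T(h_T)=\E[x_T^\top Q_fx_T\mid h_T],
\end{equation}
with the unique minimizer $\pi_t^*(h_t)$. Suppose also that a noise policy
$\sigma^*$ selects a maximizer of $\ell_s(h_s,\cdot)$ at each stage $s\ge t$,
almost surely under $(\pi^*,\gamma^{\sigma^*})$. Then
$V_t(h_t)=\tilde V_t(h_t)$, and $(\pi^*,\gamma^{\sigma^*})$ is a saddle point.
\end{cor}

See Appendix~\ref{app:stage} for the proof. If $\ell_s$ depends on $\nu_s$ only
through $\Sigma_s$, as the notation of~\cite{HY} presupposes, then any laws with
the maximizing covariances may be used.

Without Assumption~\ref{ass:dec}, problem~\eqref{Z} still reduces to a choice of
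covariance matrices in the following case.

\begin{proposition}\label{prop:gauss}
Let Assumption~\ref{ass:lambda} hold, let $S_{t+1},\dots,S_T\succeq0$, and let
the law of $x_t$ given $h_t$ be Gaussian with covariance $X_t\succeq0$. Then
\begin{equation}\label{joint}
Z_t(h_t)=\sup_{\Sigma_t,\dots,\Sigma_{T-1}\succeq0}\;
\sum_{s=t}^{T-1}\big(\Tr[S_{s+1}X_{s+1}]+\psi_s(\Sigma_s)\big),
\end{equation}
where $X_{s+1}=Y_s-Y_sC^\top(CY_sC^\top+M)^{-1}CY_s$ and
$Y_s=AX_sA^\top+\Sigma_s$. If $(\Sigma_s^*)$ attains~\eqref{joint}, then
$\sigma_s^*\equiv\mathcal N(0,\Sigma_s^*)$ attains~\eqref{Z}.
\end{proposition}

Appendix~\ref{app:gauss} proves this by matching a Gaussian lower bound with a
linear upper bound, an idea taken from~\cite{Taskesen}.

\section{Case Study}\label{sec:case}

Consider the scalar problem with $x_0=0$ and
\[
T=3,\quad A=B=M=Q_f=1,\quad C=0,\quad Q=\tfrac12,\quad R=\tfrac34,\quad
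\lambda=3,\quad \hat w_t=0,\quad\hat\Sigma_t=1.
\]
Here $\Phi=1$, $P_t=1$, $S_0=S_1=S_2=\frac12$, $U_0=-9$, and
$\psi_t(\Sigma)=-2\Sigma+6\sqrt\Sigma$. Assumption~\ref{ass:lambda} holds.

\subsection{Stagewise Covariances}

The measurements carry no information, so
\[
\ell_0=-\tfrac32\Sigma_0+6\sqrt{\Sigma_0},\qquad
\ell_1=\tfrac12\Sigma_0-\tfrac32\Sigma_1+6\sqrt{\Sigma_1},\qquad
\ell_2=-2\Sigma_2+6\sqrt{\Sigma_2}.
\]
The stagewise problems have the unique maximizing variances $4$, $4$, and
$\frac94$, so the hypotheses of~\cite[Theorem~1]{HY} are satisfied. These
variances give the cost $-9+6+8+\frac92=\frac{19}2$. The sum
$\ell_0+\ell_1+\ell_2$, however, is maximized at $(9,4,\frac94)$, which gives
$V_0=\frac{21}2$. Backward substitution of~\eqref{step} into~\eqref{bellman}
also gives $\frac{21}2$. Thus the printed value is wrong and the stagewise
adversary is not optimal. Assumption~\ref{ass:dec} fails because
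$z_1(h_1,1)=\frac12\Sigma_0+6$ depends on $\PP_0$.

The failure is not caused by the choice $C=0$. For $C=1$ and Gaussian noise, the
stagewise $\Sigma_0$ is an interior stationary point of the first summand
in~\eqref{joint}. The second summand has a positive derivative in $\Sigma_0$,
and the third does not depend on it. Increasing $\Sigma_0$ again benefits the
adversary.

Attainment of the stagewise problems does not even ensure a finite value. For
$C=0$, $\lambda=2$, and $R=\frac23$, each of them has a maximizer. Yet
$\Sigma_0$ contributes $4\sqrt{\Sigma_0}$ to the sum, so $V_0=+\infty$.

\subsection{Other Qualifications}\label{sec:other}

First, the controller must know the past distributions. In the example, suppose
that it sees only measurements and inputs. Its inputs are then unaffected by the
adversary, and the choice $w_0=w_1=w_2=k$ yields the cost
$\big(\frac12(1+4)+9-9\big)k^2+O(k)$ as $k\to\infty$. The upper value is
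therefore $+\infty$, although the Bellman value is finite.

Second, the worst case is not determined by two moments alone. For $C=1$, a
symmetric two-point $w_0$ has a nonlinear conditional mean given $y_1$. Its
mean-square estimation error, and hence $\ell_0$, is therefore strictly smaller
than for a Gaussian $w_0$ of the same variance.

Third, the assertion $S_t\succeq0$ in~\cite[Theorem~1]{HY} needs a condition
such as $\Phi\succeq0$. For $T=1$, $A=Q_f=1$, $B=0$, and $\lambda=2$, we have
$S_0=-1$.

\section{Conclusions}

One quadratic identity yields the Riccati solution of the finite-horizon game
with a Gelbrich penalty, under the original condition on $\lambda$ and with past
distributions known to the controller. It also isolates the adversary's choice
of centered noise, which in general has to be made jointly over the horizon.
The consequences of this coupling for the average-cost results of~\cite{HY}
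remain to be examined.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:alg}}\label{app:alg}
\begin{proof}
Write $P,r,W,\hat w$ for $P_{t+1},r_{t+1},W_t,\hat w_t$. Inductively,
$0\preceq P\prec\lambda I$, so
$P+P\Phi P\succeq P-P^2/\lambda\succeq\delta P$ for some $\delta>0$. Hence
$(I+\Phi P)z=0$ implies $Pz=0$ and then $z=0$. Thus $W$ exists, and
\[
WP=W(P+P\Phi P)W^\top,\qquad P-WP=W(P\Phi P+P\Phi P\Phi P)W^\top .
\]
The first equality shows that $WP$ and $P_t$ are symmetric positive
semidefinite. The second shows that $S_t=A^\top(P-WP)A\succeq0$ if
$\Phi\succeq0$.

For~\eqref{identity}, put
\[
a:=Ax+\hat w,\qquad g:=W(Pa+r),\qquad m:=a-\Phi g .
\]
Then $Pm+r=g$, and consequently $m=W^\top(a-\Phi r)$. The vectors
$u^\circ:=-R^{-1}B^\top g=K_tx+L_t$ and $w^\circ:=\hat w+g/\lambda$ satisfy
$Ax+Bu^\circ+w^\circ=m$. Therefore
$\lambda(w^\circ-\hat w)=P(Ax+Bu^\circ+w^\circ)+r$, that is,
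$w^\circ=H_tx+G_t$.

Expand the left-hand side of~\eqref{identity} with $u=u^\circ+\alpha$ and
$w=w^\circ+\beta$. The quadratic part is $\Delta_t(\alpha,\beta)$. The linear
part is
\[
2\alpha^\top(Ru^\circ+B^\top g)+2\beta^\top\big(g-\lambda(w^\circ-\hat w)\big)=0.
\]
The constant part is $x^\top Qx+q_{t+1}-\lambda\Tr[\hat\Sigma_t]$ plus
\[
g^\top\Phi g+m^\top(g+r)=a^\top g+m^\top r=a^\top WPa+(2a-\Phi r)^\top Wr .
\]
With $a=Ax+\hat w$, this total is $f_t(x)$ by~\eqref{riccati}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
\begin{proof}
Given $h_t$, the vectors $\xi_t$ and $w_t-\bar w_t$ are independent with mean
zero, and
\[
x_t=\bar x_t+\xi_t,\qquad
x_{t+1}=(A\bar x_t+Bu_t+\bar w_t)+A\xi_t+(w_t-\bar w_t).
\]
Applying~\eqref{identity} at $(\bar x_t,u_t,\bar w_t)$ therefore gives
\[
\E[c_t+f_{t+1}(x_{t+1})\mid h_t]
=f_t(\bar x_t)+\E[\xi_t^\top(Q+A^\top P_{t+1}A)\xi_t\mid h_t]
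+\Delta_t(\alpha_t,\beta_t)+\psi_t(\Sigma_t).
\]
Since $Q+A^\top P_{t+1}A=P_t+S_t$, the first two terms on the right sum to
$U_t(h_t)$. Add $\E[\xi_{t+1}^\top S_{t+1}\xi_{t+1}\mid h_t]$ to both sides.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Condition on $h_t$ and fix a policy pair. With $p_s$ and $\eta_s$ as
in~\eqref{purify}, the variables $e_s:=x_s-p_s$ and $d_s:=w_s-\bar w_s$
satisfy~\eqref{free}. Both $p_s$ and $\eta^s$ are Borel functions of $h_s$.
Conversely, $h_s$ is a Borel function of $\eta^s$. This follows by induction,
since $h_s$ determines $u_s$, $\PP_s$, and $p_{s+1}$, while
$y_{s+1}=\eta_{s+1}+Cp_{s+1}$. Hence $\xi_s=\varepsilon_s$, and
$\nu_s=\sigma_s(\eta^s)$ for some Borel maps $\sigma_s$.

If all moves are square integrable, these maps form a noise policy and
$\sum_s\E[\ell_s]=F(\sigma)$. Summing~\eqref{step} then gives
\begin{equation}\label{decomp}
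J_t(\pi,\gamma)=U_t(h_t)+F(\sigma)
+\sum_{s=t}^{T-1}\E[\Delta_s(\alpha_s,\beta_s)].
\end{equation}
Under $\pi^*$ every $\alpha_s$ vanishes, and under $\gamma^\sigma$ every
$\beta_s$ vanishes. By~\eqref{signs}, for all $\pi$, $\gamma$, and $\sigma$,
\begin{equation}\label{bounds}
J_t(\pi^*,\gamma)\le U_t(h_t)+Z_t(h_t),\qquad
J_t(\pi,\gamma^\sigma)\ge U_t(h_t)+F(\sigma)+\alpha_t^\top R\alpha_t .
\end{equation}
These bounds also hold if some move is not square integrable. Indeed, a move of
$\pi^*$ or $\gamma^\sigma$ is square integrable whenever all earlier moves are,
so it is the opponent who loses.

Taking the supremum over $\sigma$ in~\eqref{bounds}, we obtain for every $\pi$
\[
\sup_\gamma J_t(\pi^*,\gamma)\le U_t(h_t)+Z_t(h_t)
\le\sup_\gamma J_t(\pi,\gamma)-\alpha_t^\top R\alpha_t,
\]
where $\alpha_t=\pi_t(h_t)-\pi_t^*(h_t)$. Since $R\succ0$, this proves the value
formula and~(i). Part~(ii) is~\eqref{bounds} with $\sigma=\sigma^*$.
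\end{proof}

The same proof covers the cost averaged over $y_0$. Leave $h_0=y_0$ random,
include it in $\eta^s$, and replace $U_0$ and $\alpha_0^\top R\alpha_0$ by their
means.

\subsection{Proof of Corollary~\ref{cor:stage}}\label{app:stage}
\begin{proof}
By~\eqref{step} and Assumption~\ref{ass:dec}, the objective in~\eqref{bellman}
equals
\[
U_t(h_t)+\Delta_t(\alpha_t,\beta_t)+\ell_t(h_t,\nu_t)
+\sum_{s=t+1}^{T-1}z_t(h_t,s),
\]
where $\alpha_t$, $\beta_t$, and $\nu_t$ vary independently. By~\eqref{signs},
$\sup_\beta\Delta_t(\alpha,\beta)$ is zero at $\alpha=0$ and positive elsewhere.
This proves the first assertion. Under $(\pi^*,\gamma^\sigma)$, we have
\[
F(\sigma)=\sum_s\E[\ell_s]\le\sum_s\E[z_s(h_s,s)]=\sum_s z_t(h_t,s),
\]
with equality for $\sigma^*$. The tower property applies in the last step
because $z_s(h_s,s)$ is bounded below by the integrable variable $\ell_s$. Thus
$\sigma^*$ attains~\eqref{Z}, and Theorem~\ref{thm:main} gives the rest.
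\end{proof}

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}
\begin{proof}
If $\sigma_s\equiv\mathcal N(0,\Sigma_s)$ with deterministic $\Sigma_s$,
then~\eqref{free} is a linear Gaussian system. The Kalman filter computes its
conditional means, with error covariances $X_s$~\cite{Astrom}. Hence $F(\sigma)$
equals the objective in~\eqref{joint}.

Now let $\sigma$ be arbitrary, put $\bar\Sigma_s:=\E[\Sigma_s]$, and compute
$X_s$ from $(\bar\Sigma_s)$. Each of $\xi_t,d_t,v_{t+1},d_{t+1},\dots$ has mean
zero given its predecessors. These vectors are therefore uncorrelated, and $d_s$
has covariance $\bar\Sigma_s$. The error of the Kalman filter designed for
$(\bar\Sigma_s)$ is linear in them, so it has covariance $X_s$, as in the
Gaussian case. The conditional mean does at least as well:
$\E[\varepsilon_s\varepsilon_s^\top]\preceq X_s$. Moreover,
$\E[\psi_s(\Sigma_s)]\le\psi_s(\bar\Sigma_s)$ by the concavity of
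$Y\mapsto\Tr[Y^{1/2}]$. Since $S_{s+1}\succeq0$, it follows that $F(\sigma)$ is
at most the objective in~\eqref{joint} at $(\bar\Sigma_s)$.
\end{proof}

\end{document}
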